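# On the Undecidability of Inferring a Variational Equilibrium from the Natural Map of a Generalized Nash Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Nash equilibria (GNEs) of a game with shared constraints are the zeros of the natural map of a quasi-variational inequality. Kulkarni and Shanbhag showed that a variational equilibrium (VE) exists whenever this map has nonzero Brouwer degree. We determine how far such an inference can be extended. The natural map is said to *force* a VE if every convex game with the same constraints and the same natural map has one. We consider games with linear demand constraints, a bounded set of GNEs, and smooth strictly convex costs that are separable in each player's contributions to demand. For these games we give a necessary and sufficient condition for forcing. A four-player game built from the Hopf map satisfies it although all its degrees vanish.

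Our main result is a dichotomy within this class. With one shared constraint and polynomial costs, forcing is decidable for two players and for every odd number of players. It is undecidable for every even number of players from four on, even for linear-quadratic games. Hence no algorithmically verifiable sufficient condition captures every VE that the natural map forces. Undecidability also holds for two players with three shared constraints, and with best replies in place of the natural map. The games that witness these limits are nongeneric.

## 1 Introduction

We study noncooperative games in which $N\ge2$ players must jointly respect one feasible set. Our question is how much the equilibrium problem of such a game reveals about equilibria with uniform prices.

Player $i$ chooses $x_i\in\mathbb R^{m_i}$. We write $x=(x_1,\dots,x_N)\in\mathbb R^m$ for the strategy tuple and $x^{-i}$ for the strategies of the rivals of $i$. Given a shared constraint $\mathbb C\subseteq\mathbb R^m$, player $i$ minimizes $\varphi_i(x_i;x^{-i})$ over
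$$K_i(x^{-i}):=\{z_i\mid (z_i,x^{-i})\in\mathbb C\}.$$
The minimizers are the *best replies* to $x^{-i}$. Put $K(x):=\prod_iK_i(x^{-i})$ and $F:=(\nabla_{x_1}\varphi_1,\dots,\nabla_{x_N}\varphi_N)$, and call the game $\mathcal G$.

**Definition 1.1 (GNE and VE)** *A point $x\in\mathbb C$ is a generalized Nash equilibrium (GNE) if each $x_i$ is a best reply to $x^{-i}$. It is a variational equilibrium (VE) if $F(x)^T(z-x)\ge0$ for all $z\in\mathbb C$.*

Every VE is a GNE. Under a constraint qualification, the VEs are the GNEs at which all players have the same multipliers, or prices, for the shared constraints [4]. With $\Pi$ denoting Euclidean projection, the GNEs and the VEs are the zeros of
$$\tilde{\mathbf F}^{\rm nat}_K(x):=x-\Pi_{K(x)}(x-F(x))\qquad\text{and}\qquad \mathbf F^{\rm nat}_{\mathbb C}(x):=x-\Pi_{\mathbb C}(x-F(x)),$$
respectively [5]. The first map is defined on $\operatorname{dom}(K):=\{x\mid K(x)\neq\emptyset\}$. We call it *the natural map of $\mathcal G$*.

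Kulkarni and Shanbhag [10] asked when the VE refines the GNE, that is, when the existence of a GNE implies that of a VE. Their central result [10, Theorem 8] is the identity
$$\deg(\tilde{\mathbf F}^{\rm nat}_K,\Omega,0)=\deg(\mathbf F^{\rm nat}_{\mathbb C},\Omega,0).\tag{1}$$
It holds for every bounded open $\Omega$ such that $\bar\Omega\subseteq\operatorname{dom}(K)$, $K$ is continuous on $\bar\Omega$, and $\partial\Omega$ contains no GNE. A nonzero degree of the natural map therefore certifies a VE. This certificate is also necessary when $F$ is pseudo-monotone and $\Omega$ contains all GNEs [10, Theorem 10]. They raise the question of a unifying criterion and put forward the degree as a candidate [10, Section 2.2].

The degree is only one property of the natural map. The next definition describes the most that any property of that map could certify.

**Definition 1.2 (Twins and forcing)** *A twin of $\mathcal G$ is a game satisfying Assumption 1 below that has the same $\mathbb C$ and the same natural map as $\mathcal G$. The natural map of $\mathcal G$ forces a VE if every twin of $\mathcal G$ has a VE.*

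**Example 1. Twins with and without a VE:** Let two players choose scalars subject to $c(x):=x_1+x_2-1\ge0$. If $\varphi_i=\frac12(c(x)+p_i)^2$ with $p_i\ge0$, the natural map is $(c(x),c(x))$ for all $p_1,p_2$. A VE exists only when $p_1=p_2$, so this map does not force one.

If instead $\varphi_i=\frac12x_i^2$, the GNEs form the segment from $(0,1)$ to $(1,0)$. Lemma 2 below shows that in every twin the multiplier of player 1 vanishes at one end, and that of player 2 at the other. The two multipliers must agree somewhere, so a VE is forced. $\square$

There are two reasons to study forcing. The first is that it marks the exact limit of the approach based on (1). If a game has a GNE and its natural map does not force a VE, then the same map belongs to a game in which the refinement fails. The second is economic. An administrator may observe how players respond without knowing the scale of their costs, whereas the VE depends on that scale [13, 7]. Such an administrator would like to know whether the observed responses guarantee an equilibrium with uniform prices.

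Our results concern games with $n$ linear demand constraints, separable strictly convex costs (Assumption 2), and a bounded set of GNEs. Put
$$D:=n(N-1).$$

1. We give a necessary and sufficient condition for forcing (Theorem 3). It can hold when all degrees vanish (Example 2).
2. If $D\ge3$ is odd, forcing is undecidable for linear-quadratic games whose GNE set has dimension $2D-2$ (Theorem 7). This includes four players with one constraint, and two players with three. Every sound algorithmic test misses infinitely many such games (Corollary 8).
3. For polynomial costs, forcing is decidable if $D=1$, if $D$ is even, or if the GNE set has dimension at most $2D-3$ (Theorem 9). For $n\ge2$ we assume here that, at each GNE, each shared constraint has a positive multiplier for some player.

Whether one given polynomial game has a VE is decidable by quantifier elimination. Our lower bound concerns the inference from its natural map, or from its best replies.

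The closest work in method is that of Franek and Krčál [6]. They replaced the degree by the extendability of maps into spheres in order to study robust zeros of equations, and found a dichotomy in the parity of the number of equations. We borrow that idea and rely on the same results in computational topology [2, 3, 14]. In our problem the equation is held fixed, and the freedom lies in the multipliers that it conceals. Higher homotopy classes have also been used in covering theorems of KKM type by Musin [12]. Our contribution is to identify what the natural map conceals, and to realize the extension problem in games with a fixed number of players and shared constraints.

Section 2 derives the condition for forcing. Section 3 constructs games that the degree does not reach. Section 4 proves the dichotomy, and Section 5 concludes. We first state our assumptions and the results that we quote.

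### 1.1 Background

All games, including twins, satisfy the standing assumption of [10].

**Assumption 1** *Each $\varphi_i$ is $C^2$ and convex in $x_i$. The set $\mathbb C$ is closed and convex with nonempty interior.*

The game $\mathcal G$ itself has the following structure. The objectives of its twins need not.

**Assumption 2** *Each strategy has the form $x_i=(y_i,s_i)$. The private decision $y_i$, which may be absent, lies in a polyhedron $Y_i$. The vector $s_i\in\mathbb R^n$ lists the player's contributions toward $n$ demands, and*
$$\mathbb C=\Big\{x\ \Big|\ y\in Y:=\prod_iY_i,\quad c_k(x):=\sum_{j=1}^Ns_{jk}-b_k\ge0\ \ (k=1,\dots,n)\Big\}.\tag{2}$$
*The objectives are*
$$\varphi_i=u_i(y_i,x^{-i})+\sum_{k=1}^nv_{ik}(s_{ik},x^{-i}),$$
*where all terms are $C^\infty$, $u_i$ is strictly convex in $y_i$, and $\partial^2v_{ik}/\partial s_{ik}^2>0$.*

We use Borsuk's homotopy extension theorem [9, Chapter VI]: if $A$ is closed in a compact metric space $X$ and two maps from $A$ to a sphere are homotopic, then one extends continuously to $X$ if and only if the other does.

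Simplicial complexes are finite and are identified with their underlying spaces. The barycentric subdivision $\operatorname{Sd}X$ is *flag*: any set of pairwise adjacent vertices spans a simplex. For a subcomplex $A$, the complex $\operatorname{Sd}A$ is *full* in $\operatorname{Sd}X$: it contains every simplex all of whose vertices it contains.

**Theorem 1** *Fix a triangulation $\Sigma$ of the sphere $S^d$. Consider the problem of deciding, given complexes $A\subseteq X$ and a simplicial map $f:A\to\Sigma$, whether $f$ extends continuously to $X$.*

*(a) For even $d\ge2$ it is undecidable, even when $\dim X=2d$* [2, Theorem 1.1(a)].

*(b) For $d=0$ and for odd $d$ it is decidable* [14, Theorem 1], [6, Lemma 2.4].

*(c) For $d\ge2$ it is decidable when $\dim X\le2d-1$* [3, Theorem 1.4].

The choice of $\Sigma$ does not matter. To pass to another triangulation $\Sigma'$, fix a simplicial approximation $\alpha:\operatorname{Sd}^r\Sigma\to\Sigma'$ of a homeomorphism and replace $f$ by $\alpha\circ\operatorname{Sd}^rf$.

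Finally, quantifier elimination over the reals is effective for rational data. So is the triangulation of a compact semialgebraic set in which finitely many given closed semialgebraic subsets become subcomplexes [1].

## 2 Variational Equilibria Forced by the Natural Map

We first identify information about multipliers that all twins share. We then show that this information decides forcing.

### 2.1 The properties of the natural map

Let $\lambda_{ik}(x):=\partial\varphi_i(x)/\partial s_{ik}$, and let $\Lambda(x)\in\mathbb R^{N\times n}$ have these entries. Matrices carry the maximum norm. Let $L$ be the subspace of matrices whose rows are all equal. Write $E$ for the set of GNEs, and define
$$U_{ik}:=\{x\in\operatorname{dom}(K)\mid\lambda_{ik}(x)<c_k(x)\},\qquad A_{ik}:=E\cap\overline{U_{ik}}.$$
The following lemma is proved in Appendix A.1.

**Lemma 2** *Consider a game satisfying Assumption 1 with $\mathbb C$ as in (2).*

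1. *We have $\operatorname{dom}(K)=\{x\mid y\in Y\}$, and the components of the natural map are*
$$y_i-\Pi_{Y_i}(y_i-\nabla_{y_i}\varphi_i(x))\qquad\text{and}\qquad\min\{\lambda_{ik}(x),c_k(x)\}.\tag{3}$$
2. *The set $E$ is closed and $\Lambda\ge0$ on $E$. A point $x\in E$ is a VE if and only if $\Lambda(x)\in L$.*
3. *All twins have the same best replies and the same sets $E$, $U_{ik}$ and $A_{ik}$. In each twin, $\lambda_{ik}$ vanishes on $A_{ik}$.*

### 2.2 A necessary and sufficient condition

**Definition 2.1 (Price map)** *A price map of $\mathcal G$ is a continuous map $\mu:E\to\mathbb R^{N\times n}_+$ such that $\mu_{ik}=0$ on $A_{ik}$ for all $i,k$.*

**Theorem 3** *Let $\mathcal G$ satisfy Assumption 2 and let $E$ be bounded. The natural map of $\mathcal G$ forces a VE if and only if every price map takes a value in $L$. If this condition fails, there is a twin that satisfies Assumption 2 and has no VE.*

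**Proof :** By Lemma 2, the multiplier matrix of any twin restricts to a price map on $E$. A point at which it lies in $L$ is a VE of that twin. This proves sufficiency.

For necessity we may assume $E\ne\emptyset$, since otherwise $\mathcal G$ itself has no VE. Let $\mu$ be a price map that avoids $L$, and put $\gamma:=\min_{x\in E}\operatorname{dist}(\mu(x),L)>0$. We build a twin whose multipliers on $E$ are close to a small multiple of $\mu$.

*Step 1: Extending the prices.* Fix $i,k$ and put $\pi(x):=(s_{ik},x^{-i})$. Both $\lambda_{ik}$ and $c_k$ depend only on $\pi(x)$. Strict convexity makes best replies unique, so $\pi$ maps the compact set $E$ homeomorphically onto $\pi(E)$.

Let $W:=\overline{\pi(U_{ik})}$, and suppose that $x\in E$ and $\pi(x)\in W$. Choose $x^l\in U_{ik}$ with $\pi(x^l)\to\pi(x)$. In each $x^l$, replace the coordinates omitted by $\pi$ with those of $x$. The new points lie in $U_{ik}$ and converge to $x$. Hence $x\in A_{ik}$ and $\mu_{ik}(x)=0$.

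The function equal to $\mu_{ik}\circ(\pi|_E)^{-1}$ on $\pi(E)$ and to zero on $W$ is therefore well defined and continuous. Tietze's theorem and a cutoff extend it to a continuous, compactly supported function $g\ge0$. The support of $\max\{g-\gamma/4,0\}$ is compact and disjoint from $W$. Mollifying at a small scale gives a smooth, compactly supported $\theta_{ik}\ge0$ with
$$\theta_{ik}=0\ \text{ on }W,\qquad|\theta_{ik}\circ\pi-\mu_{ik}|<\gamma/2\ \text{ on }E.\tag{4}$$

*Step 2: The new objectives.* Given $\varepsilon>0$, choose a smooth $\chi:\mathbb R\to\mathbb R$ such that $0\le\chi'\le1$, $\chi(t)=t$ for $t\le0$, and $0\le\chi(t)\le\varepsilon\gamma/2$ for $t\ge0$. Define
$$\hat\lambda_{ik}:=c_k+\chi(\lambda_{ik}-c_k)+\varepsilon\,\theta_{ik}\circ\pi .$$
This is a smooth function of $(s_{ik},x^{-i})$. Since $0\le\chi'\le1$,
$$\frac{\partial\hat\lambda_{ik}}{\partial s_{ik}}\ \ge\ \min\Big\{1,\frac{\partial\lambda_{ik}}{\partial s_{ik}}\Big\}+\varepsilon\frac{\partial\theta_{ik}}{\partial s_{ik}}.$$
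The first term on the right is continuous, positive and independent of $\varepsilon$, and $\theta_{ik}$ has compact support. We may thus fix $\varepsilon$ so small that the right side is everywhere positive for all $i,k$.

Keep each $u_i$ and replace $v_{ik}$ by $\int_0^{s_{ik}}\hat\lambda_{ik}(t,x^{-i})\,dt$. The resulting game $\hat{\mathcal G}$ satisfies Assumption 2, and its multiplier matrix is $\hat\Lambda=(\hat\lambda_{ik})$.

*Step 3: $\hat{\mathcal G}$ is a twin.* The first components in (3) are unchanged. Let $x\in\operatorname{dom}(K)$. If $\lambda_{ik}(x)<c_k(x)$, then $\pi(x)\in W$ and $\hat\lambda_{ik}(x)=\lambda_{ik}(x)$. Otherwise both $\lambda_{ik}(x)$ and $\hat\lambda_{ik}(x)$ are at least $c_k(x)$. In either case the minimum in (3) is unchanged.

*Step 4: $\hat{\mathcal G}$ has no VE.* By the choice of $\chi$,
$$0\le c_k+\chi(\lambda_{ik}-c_k)-\min\{\lambda_{ik},c_k\}\le\varepsilon\gamma/2 .$$
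The minimum vanishes on $E$. Together with (4), this gives $\|\hat\Lambda-\varepsilon\mu\|<\varepsilon\gamma$ on $E$. Since $\operatorname{dist}(\varepsilon\mu,L)\ge\varepsilon\gamma$, the map $\hat\Lambda$ avoids $L$ on $E$. By Lemma 2 there is no VE. $\blacksquare$

The condition has a topological form. Let $P$ be the polytope of nonnegative $N\times n$ matrices whose columns sum to one. It has dimension $D$, and its centre $o$ has all entries $1/N$. Its relative boundary $\partial P$, which consists of the members with a zero entry, is a sphere of dimension $D-1$. The next lemma is proved in Appendix A.2.

**Lemma 4** *In the setting of Theorem 3, suppose that $p:E\to P$ is continuous and that the zero set of $p_{ik}$ is $A_{ik}$ for all $i,k$. Put $A_E:=\bigcup_{i,k}A_{ik}$. The natural map forces a VE if and only if $p:A_E\to\partial P$ has no continuous extension $E\to\partial P$.*

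## 3 Games Beyond the Reach of the Brouwer Degree

We now construct games in which $E$ and $p$ can be prescribed. Let $b_k=1$ for all $k$. Only players 1 and 2 have private decisions, and $Y_1=Y_2=Y_0$, where $Y_0$ is $\mathbb R^\nu$ or $\mathbb R^\nu_+$. We regard $s$ as an $N\times n$ matrix. A bar over such a matrix denotes its last $N-1$ rows, so $\bar s\in\mathbb R^D$.

For a smooth $w:\mathbb R^\nu\times\mathbb R^D\to\mathbb R^\nu$, let $\mathcal G(w)$ be the game with objectives
$$\begin{aligned}
\varphi_1&=\tfrac12\|s_1\|_2^2+\tfrac12\|y_1-y_2+w(y_2,\bar s)\|_2^2,\\
\varphi_2&=\tfrac12\|s_2\|_2^2+\tfrac12\|y_2-y_1\|_2^2,\\
\varphi_i&=\tfrac12\|s_i\|_2^2\qquad(i\ge3).
\end{aligned}$$
Player 2 copies player 1, a device familiar from imitation games [11]. The game satisfies Assumption 2, and it is linear-quadratic when $w$ is affine.

**Lemma 5** *The GNEs of $\mathcal G(w)$ are the points with*
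$$s\in P,\qquad y_1=y_2=:z,\qquad z=\Pi_{Y_0}(z-w(z,\bar s)).\tag{5}$$
*Moreover $\Lambda(x)=s$ and $A_{ik}=\{x\in E\mid s_{ik}=0\}$. If $E$ is bounded, Lemma 4 applies with $p(x)=s$.*

**Proof :** Differentiation gives $\lambda_{ik}=s_{ik}$. The equations $\min\{s_{ik},c_k\}=0$ require $s\ge0$ and $c_k\ge0$. If $c_k>0$, they make column $k$ zero, which contradicts $c_k\ge0$. So they hold exactly when $s\in P$.

The other components in (3) vanish exactly when $y_1=\Pi_{Y_0}(y_2-w(y_2,\bar s))$ and $y_2=y_1$. This proves (5).

Finally, $U_{ik}$ is given within $\operatorname{dom}(K)$ by $\sum_{j\ne i}s_{jk}>1$. Its closure is given by $\sum_{j\ne i}s_{jk}\ge1$, which on $E$ means $s_{ik}=0$. $\blacksquare$

**Remark :** Suppose that adding some arbitrarily small constant vectors to $w$ makes (5) unsolvable. Such a change moves $\tilde{\mathbf F}^{\rm nat}_K$ and $\mathbf F^{\rm nat}_{\mathbb C}$ by a uniformly small amount, because projections are nonexpansive, and it removes all their zeros. Hence each degree in (1) is zero on every $\Omega$ on which it is defined. We then say that *all degrees vanish*. $\square$

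**Example 2. A VE forced by the Hopf map:** Take $N=4$, $n=1$ and $Y_0=\mathbb R^4$. Then $\mathbb C$ is a half-space in $\mathbb R^{12}$, and $K$ is continuous on all of $\mathbb R^{12}$. Let
$$\eta(z):=\big(2z_1z_3+2z_2z_4,\ \ 2z_2z_3-2z_1z_4,\ \ z_1^2+z_2^2-z_3^2-z_4^2\big).$$
We have $\|\eta(z)\|_2=\|z\|_2^2$, and $\eta:S^3\to S^2$ is the Hopf map, which is not null-homotopic [8]. Put
$$w(z,\bar s):=\big(\eta(z)+\tfrac14\mathbf 1-\bar s,\ 0\big).$$
By (5), $E$ is homeomorphic to $\eta^{-1}(Q)$, where
$$Q:=\{q\in\mathbb R^3\mid q_1,q_2,q_3\ge-\tfrac14,\ \ q_1+q_2+q_3\le\tfrac14\}.$$
The tetrahedron $Q$ has the origin in its interior. Since $\eta$ is homogeneous, $\eta^{-1}(Q)$ is a star-shaped four-dimensional ball, and $A_E$ corresponds to its boundary. Under radial identifications, $s:A_E\to\partial P$ is the Hopf map. It does not extend over the ball, so every twin has a VE.

Replacing the last entry of $w$ by any $\varepsilon\neq0$ makes (5) unsolvable, so all degrees vanish. $\square$

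For the games $\mathcal G(w)$, forcing can also be expressed through the players' behaviour.

**Proposition 6** *Suppose that $\mathcal G(w)$ has a bounded set of GNEs. The following are equivalent.*

*(a) Its natural map forces a VE.*

*(b) Every game on $\mathbb C$ with the same best replies has a VE.*

*When $n=1$, they are also equivalent to the following.*

*(c) For all everywhere positive polynomials $\rho_i(x^{-i})$, the game with objectives $\rho_i\varphi_i$ has a VE.*

**Proof :** Twins have the same best replies, and so do the games in (c). Thus (b) implies (a) and (c).

Assume (a), and consider a game with the same best replies and with multiplier matrix $\hat\Lambda$. Its GNE set is $E$, and $\hat\Lambda\ge0$ there. Let $x\in A_{ik}$, and raise $s_{jk}$ by $\tau>0$ for one rival $j$. The best reply of player $i$ is continuous in $\tau$ and still has $s_{ik}=0$. At this reply $c_k=\tau>0$, so optimality gives $\hat\lambda_{ik}=0$. Letting $\tau\to0$ yields $\hat\lambda_{ik}(x)=0$. Hence $\hat\Lambda|_E$ is a price map of $\mathcal G(w)$. It takes a value in $L$ by Theorem 3, which proves (b).

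Now let $n=1$ and suppose that (a) fails. Let $\mu$ be a price map that avoids $L$. Since $\mu_i=0$ wherever $s_i=0$, the functions $s_i\mu_i/(s_i+\varepsilon)$ increase to $\mu_i$ on $E$ as $\varepsilon\downarrow0$. The convergence is uniform by Dini's theorem.

Fix a small $\varepsilon$. Since $x\mapsto x^{-i}$ is injective on $E$, we can approximate $\sqrt{\mu_i/(s_i+\varepsilon)}$ uniformly on $E$ by a polynomial $q_i(x^{-i})$. Put $\rho_i:=q_i^2+\delta$ with $\delta>0$ small. The multipliers $\rho_is_i$ of the rescaled game are then as close to $\mu_i$ as we wish. They avoid $L$, so (c) fails. $\blacksquare$

## 4 Deciding Whether a VE Is Forced

Throughout this section $N$ and $n$ are fixed and all input data are rational. We call a game *binding* if, at every GNE, each column of $\Lambda$ has a positive entry. Every $\mathcal G(w)$ is binding by Lemma 5.

### 4.1 The undecidable cases

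**Theorem 7** *Let $D=n(N-1)$ be odd and at least $3$. No algorithm decides whether the natural map of $\mathcal G(w)$ forces a VE, even when $E$ is nonempty and bounded and all degrees vanish. This holds in each of the following classes.*

*(a) Linear-quadratic games with $Y_0=\mathbb R^\nu_+$ and $\dim E=2D-2$.*

*(b) Games with $Y_0=\mathbb R^\nu$ and $w$ of degree two. Here $K$ is continuous on $\operatorname{dom}(K)=\mathbb R^m$.*

*Property (b) of Proposition 6 is undecidable in the same classes, and so is property (c) when $n=1$.*

**Proof :** We reduce from Theorem 1(a) with $d=D-1$ and $\Sigma=\operatorname{Sd}(\partial P)$. Let $(X,A,f)$ be an instance, so that $\dim X=2D-2$.

*Step 1: A linear map into $P$.* Subdivide $X$ barycentrically. Send the barycentre of each simplex of $A$ to the image under $f$ of one vertex of that simplex. This defines a simplicial map homotopic to $f$. We may therefore assume that $X$ is flag and that $A$ is full in $X$.

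Let $V$ be the vertex set of $X$. Put $B_{uv}=1$ if $u,v\in V$ are distinct and nonadjacent, and $B_{uv}=0$ otherwise. Since $X$ is flag, barycentric coordinates identify it with
$$X=\{\xi\in\mathbb R^V_+\mid\mathbf 1^T\xi=1,\ \ \xi^TB\xi=0\}.\tag{6}$$
Put $p_v:=f(v)$ for the vertices of $A$, and $p_v:=o$ for the others. Let $p(\xi):=\sum_v\xi_vp_v$. Then $p(X)\subseteq P$ and $p=f$ on $A$.

By fullness, a point of $X\setminus A$ gives positive weight to a vertex outside $A$. Its image therefore has only positive entries, and
$$X\cap p^{-1}(\partial P)=A.\tag{7}$$
Define the affine map
$$e(\xi,\bar s):=\big(\mathbf 1^T\xi-1,\ \ \overline{p(\xi)}-\bar s\big)\in\mathbb R^{D+1}.$$

*Step 2: The game for (a).* Write $z=(\xi,\zeta)\in\mathbb R^V_+\times\mathbb R^{2D+2}_+$, and put
$$w(z,\bar s):=\big(B\xi+(\mathbf 1^T\zeta)\mathbf 1,\ \ e(\xi,\bar s),\ \ -e(\xi,\bar s)\big).$$
The last condition in (5) says that $z\ge0$, $w\ge0$ and $z^Tw=0$. The inequality $w\ge0$ gives $e=0$, and then
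$$z^Tw=\xi^TB\xi+\mathbf 1^T\zeta.$$
Both terms are nonnegative, so $\zeta=0$, and $\xi\in X$ by (6). A matrix in $P$ is determined by its last $N-1$ rows, so $s=p(\xi)$. Conversely, any $\xi\in X$ with $\zeta=0$ and $s=p(\xi)$ satisfies (5).

Thus $E$ is an affine copy of $X$ on which $s=p(\xi)$. By (7), the map $s:A_E\to\partial P$ corresponds to $f$. Lemmas 4 and 5 now give
$$\text{the natural map forces a VE}\iff f\text{ does not extend to }X.\tag{8}$$

Adding $\varepsilon\mathbf 1$, with $\varepsilon>0$, to the first block of $w$ makes that block positive. Complementarity then gives $\xi=0$, which contradicts $e=0$. So all degrees vanish.

*Step 3: The game for (b).* Write $z=(r,\zeta)$ with $r\in\mathbb R^V$, and put $r^2:=(r_v^2)_{v\in V}$. Form a list consisting of

- the entries of $e(r^2,\bar s)$,
- the products $r_ur_v$ with $B_{uv}=1$, and
- the function $\|\zeta\|_2^2$.

Let the dimension of $\zeta$ be the length of this list. Let $w$ be the list followed by $|V|$ zeros.

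The last condition in (5) is now $w=0$. For $s\in P$, it holds exactly when $\zeta=0$, $r^2\in X$ and $s=p(r^2)$. So $E$ is nonempty and bounded. The maps $r\mapsto r^2$ and $\xi\mapsto(\sqrt{\xi_v})_v$ carry the pairs $(E,A_E)$ and $(X,A)$ into each other, and they commute with the maps to $P$. An extension on either pair thus gives one on the other, and (8) holds again. Adding $\varepsilon>0$ to the entry $\|\zeta\|_2^2$ removes all solutions, so all degrees vanish.

Both games are computable from $(X,A,f)$. Undecidability follows from (8) and Theorem 1(a). The final assertion follows from Proposition 6. $\blacksquare$

A sufficient condition need only recognize positive instances, and even this cannot be done completely. Call an algorithm a *sound test* if it accepts only games whose natural map forces a VE. It may run forever on games that it does not accept.

We also obtain a quantitative bound. For a map $\mu$ on $E$ that avoids $L$, define its *steepness* as its Lipschitz constant divided by $\min_E\operatorname{dist}(\mu,L)$. The multiplier matrix of a twin without a VE has finite steepness, since it is $C^1$.

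**Corollary 8** *Let $D\ge3$ be odd, and consider the games constructed for Theorem 7(a).*

*(a) Every sound test fails to accept infinitely many of them whose natural map forces a VE.*

*(b) There is no computable function $\beta$ of the game data such that, whenever a twin without a VE exists, one exists whose multiplier matrix has steepness at most $\beta$.*

**Proof :** In these games $E$ is a rational geometric complex and each $A_{ik}$ is a subcomplex. For $l\ge0$, consider the statement

$(H_l)$: some price map is affine on each simplex of $\operatorname{Sd}^lE$ and avoids $L$.

This is a first-order sentence in the finitely many vertex values, so it is decidable. By Theorem 3, it implies that a VE is not forced.

Conversely, suppose that a twin has no VE and that its multiplier matrix has steepness $\sigma$. Interpolate this matrix at the vertices of $\operatorname{Sd}^lE$. The interpolant is a price map, and its error is at most the Lipschitz constant times the mesh. Hence $(H_l)$ holds as soon as $\sigma\cdot\operatorname{mesh}(\operatorname{Sd}^lE)<1$. The mesh tends to zero, so a search over $l$ halts exactly when a VE is not forced.

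If a sound test missed only finitely many of the games, we could add those to it as a table. Running it alongside this search would decide forcing. A computable $\beta$ would also decide forcing, since one computable value of $l$ would suffice. Both conclusions contradict (8) and Theorem 1(a). $\blacksquare$

### 4.2 The decidable cases

Both the parity and the dimension in Theorem 7(a) are sharp.

**Theorem 9** *Consider games satisfying Assumption 2 with polynomial objectives and a bounded set $E$ of GNEs. If $n\ge2$, assume also that they are binding. Whether the natural map forces a VE is decidable in each of the following cases.*

*(a) $D=1$ or $D$ is even.*

*(b) $D\ge3$ and $\dim E\le2D-3$.*

**Proof :** By Lemma 2, $E$ and the sets $A_{ik}$ are compact and semialgebraic. Quantifier elimination computes descriptions of them. If $E$ is empty, no VE is forced.

If $n=1$ and $\bigcap_iA_{i1}\neq\emptyset$, every price map vanishes at a point of this intersection. A VE is then forced by Theorem 3. In every remaining case,
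$$\bigcap_iA_{ik}=\emptyset\qquad\text{for all }k.\tag{9}$$
For $n\ge2$ this holds because the game is binding and $\lambda_{ik}=0$ on $A_{ik}$.

Triangulate $E$ so that all $A_{ik}$ are subcomplexes. For a simplex $\sigma$, put $I_k(\sigma):=\{i\mid\sigma\not\subseteq A_{ik}\}$, which is nonempty by (9). Let $P_\sigma$ be the face of $P$ consisting of the matrices whose $k$th column is supported in $I_k(\sigma)$ for each $k$.

If $\sigma\subseteq\tau$, then $P_\sigma\subseteq P_\tau$. Sending the barycentre of $\sigma$ to that of $P_\sigma$ therefore defines a simplicial map $p:\operatorname{Sd}E\to\operatorname{Sd}P$.

The entry $p_{ik}$ vanishes at a vertex exactly when that vertex lies in $A_{ik}$. Since $\operatorname{Sd}A_{ik}$ is full, the zero set of $p_{ik}$ is $A_{ik}$. By Lemma 4, it remains to decide whether the simplicial map $p:\operatorname{Sd}A_E\to\operatorname{Sd}(\partial P)$ extends to $E$. The target is a sphere of dimension $D-1$. Theorem 1(b) settles case (a), and Theorem 1(c) settles case (b). $\blacksquare$

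**Review of the dichotomy:** For polynomial games satisfying Assumption 2, with one shared constraint and a bounded set of GNEs, Theorems 7 and 9 cover every number of players.

| Number of players | Does the natural map force a VE? |
|---|---|
| $N=2$, or $N$ odd | Decidable |
| $N\ge4$ even, $\dim E\le2N-5$ | Decidable |
| $N\ge4$ even, $\dim E=2N-4$ | Undecidable, even for linear-quadratic games |

With four players, forcing is thus decidable for GNE sets of dimension three and undecidable in dimension four.

## 5 Conclusions

The degree identity of Kulkarni and Shanbhag allows a VE to be inferred from the natural map of the GNE problem. For separable games with linear demand constraints and a bounded set of GNEs, we characterized exactly when such an inference is valid. The degree does not capture all valid inferences. When $n(N-1)$ is odd and at least three, no algorithmic test does.

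Our examples are degenerate, since an arbitrarily small change in the objectives removes all their GNEs. We make no claim about generic games. For $n\ge2$, Theorem 9 assumes that the game is binding. We leave open whether an odd number of players suffices for decidability without that assumption.

## A Appendix

### A.1 Proof of Lemma 2

**Proof :**

1. The set $K_i(x^{-i})$ is nonempty exactly when $y_j\in Y_j$ for all $j\ne i$. Since $N\ge2$, this identifies $\operatorname{dom}(K)$. On that domain, $K_i(x^{-i})$ is the product of $Y_i$ and the half-lines $[s_{ik}-c_k(x),\infty)$. Projection acts on each factor separately, and
$$s_{ik}-\max\{s_{ik}-\lambda_{ik},\ s_{ik}-c_k\}=\min\{\lambda_{ik},c_k\}.$$

2. The components (3) are continuous on a closed set, so $E$ is closed. They also show that $\Lambda\ge0$ on $E$. The set $\mathbb C$ is the product of $Y$ and one half-space for each column of $s$, so the variational inequality splits over these factors. On $Y$, it says that the first components in (3) vanish. On the $k$th half-space, it says that $\lambda_{1k}=\dots=\lambda_{Nk}\ge0$, with common value zero if $c_k>0$. At a GNE, the only additional requirement is that the rows be equal.

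3. For $x\in\mathbb C$, the strategy $x_i$ is a best reply exactly when the $i$th block of the natural map vanishes. Also, $U_{ik}$ is the set on which the component $\min\{\lambda_{ik},c_k\}$ is smaller than $c_k$. So the natural map determines all the objects listed. On $\overline{U_{ik}}$, continuity gives $\lambda_{ik}\le c_k$ in each twin. Hence $\lambda_{ik}=\min\{\lambda_{ik},c_k\}=0$ on $A_{ik}$. $\blacksquare$

### A.2 Proof of Lemma 4

**Proof :** Suppose that $g:E\to\partial P$ extends $p|_{A_E}$. Then $g$ is a price map. It avoids $L$ because $P\cap L=\{o\}$. By Theorem 3, a VE is not forced.

Conversely, suppose that a VE is not forced, and let $\mu$ be a price map that avoids $L$. Let $Z$ be the space of matrices with zero column sums. Subtracting from each column of $\mu$ its mean gives a continuous map $h:E\to Z\setminus\{0\}$. For $x\in A_E$ and $t\in[0,1]$, put
$$H(t,x):=(1-t)(p(x)-o)+t\,h(x).$$
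If $x\in A_{ik}$, then $p_{ik}(x)=\mu_{ik}(x)=0$, and $h_{ik}(x)\le0$ because $\mu\ge0$. Thus $H_{ik}(t,x)\le-(1-t)/N<0$ for $t<1$. Also $H(1,x)=h(x)\neq0$. So $H$ never vanishes.

For $a\in Z\setminus\{0\}$, let $R(a)$ be the point at which the ray from $o$ in direction $a$ meets $\partial P$. Then $R\circ H$ is a homotopy in $\partial P$ from $p|_{A_E}$ to $(R\circ h)|_{A_E}$. The latter map extends to $E$. By Borsuk's theorem, so does the former. $\blacksquare$
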